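# The Limits of Linear Programming for Minimal Projections in Matrix Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimal projections in the space of real $k\times k$ matrices with the maximum row sum norm are studied from the viewpoint of lower bounds. We first show that the polynomial-size linear program proposed by Foucart for this space is not exact: in the worst case, it overestimates the projection constant by a factor of order $\sqrt k$. We then determine how far it can be improved. Consider linear programs with $N$ inequalities that certify a bound on the operator norm and involve the subspace only through the equations defining a projection. For $k$ large and $k^6\le N\le 2^k$, the best worst-case factor they can achieve is of order exactly $\sqrt{k/\ln N}$. Next, with no restriction on the algorithm, approximating the projection constant within any fixed factor is shown to be NP-hard. Finally, we determine the projection constant of every hyperplane, which answers a question of Foucart and corrects two of his empirical formulas.

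*Key words and phrases:* projection constants, minimal projections, matrix spaces, regular norm, extended formulations.

*AMS classification:* 46B20, 41A65, 90C05, 68Q17.

## 1 Introduction

This article asks how accurately linear programming can compute minimal projections in the space $\mathbb V=\mathcal M^{k\times k}_{\infty\to\infty}$ of real matrices normed by $\|\mathbf M\|=\max_i\sum_j|M_{i,j}|$. In [8, Section 4.1], Foucart reduced the problem to a linear program of size polynomial in $k$ and used it to tabulate projection constants. One step of that reduction holds in a single direction, so the program only returns an upper bound. Our main result is that no program of the same kind can do much better. At polynomial size, its worst-case error can be reduced by a factor of order $\sqrt{\ln k}$ and no more, while a bounded error requires exponential size.

The computational approach to minimal projections was continued for polynomial spaces in [9]. Lower bounds on the size of linear programs form a separate subject, initiated by Yannakakis [18] and extended to approximations in [4]. The closest results known to us are the following. Fawzi [7] proved bounds $\exp(c\sqrt n)$ and $\exp(cn^{1/3})$ for two kinds of constant-factor approximation of the set of $n\times n$ density matrices. Litvak, Rudelson, and Tomczak-Jaegermann [14] obtained an approximation barrier of square-root type for a specially constructed convex body. For constraint satisfaction problems, general linear programs were reduced to local ones in [5, 13], and exponential bounds were announced very recently in [12, 19]. We follow this reduction strategy and claim no priority for the decomposition in Lemma 4, although we prove it in full. Our contribution is the sharp relation between size and accuracy for projection constants, in the whole range from polynomial to exponential size.

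Section 2 specifies the admissible programs and shows how to encode an operator into a subspace. Section 3 measures the error of the program of [8]. Section 4 contains the main result, Theorem 3. Section 5 proves NP-hardness, which also covers methods that depend on the subspace in an arbitrary way. Section 6 solves the case of hyperplanes, raised in [8], thereby extending the formulas of Blatter and Cheney [3]. All results carry over to $\mathcal M^{k\times k}_{1\to1}$ by transposition.

The notation follows [8]. Operator norms are written with a triple bar, $\mathbf E_{h,\ell}$ denotes a matrix unit, and $\lambda(\mathbb U)$ is the least norm of a projection from $\mathbb V$ onto a subspace $\mathbb U\ne\{\mathbf 0\}$. We write $s_+=\max\{s,0\}$. The letters $c,C$ stand for positive absolute constants.

## 2 The general framework

### 2.1 The operator norm and the regular norm

For a linear map $\mathcal P:\mathbb V\to\mathbb V$, let $\mathbf a^i_{h,\ell}\in\mathbb R^k$ be the $i$th row of $\mathcal P(\mathbf E_{h,\ell})$. The extreme points of the unit ball of $\mathbb V$ are the matrices $\sum_h\sigma_h\mathbf E_{h,\ell_h}$ with $\sigma_h=\pm1$. Therefore

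$$
|||\mathcal P|||=\max_i\max_{(\sigma_h),(\ell_h)}\Big\|\sum_h\sigma_h\mathbf a^i_{h,\ell_h}\Big\|_1
=\max_i\max_{\boldsymbol\varepsilon\in\{\pm1\}^k}\sum_h\max_\ell|\langle\mathbf a^i_{h,\ell},\boldsymbol\varepsilon\rangle|. \tag{1}
$$

The program of [8] minimizes instead the quantity

$$
|||\mathcal P|||_{\rm reg}:=\max_i\sum_h\max_\ell\|\mathbf a^i_{h,\ell}\|_1 . \tag{2}
$$

This is the regular norm, i.e., the norm of the operator whose coefficients are the absolute values of those of $\mathcal P$. Passing from (1) to (2) lets each coordinate of $\sum_h\sigma_h\mathbf a^i_{h,\ell_h}$ choose its own signs $\sigma_h$. We denote by $\lambda_{\rm reg}(\mathbb U)$ the minimum of (2) over all projections onto $\mathbb U$.

The discrepancy is visible for $k=2$. Subtracting the mean of the entries from each entry is a projection onto the zero-sum matrices. It sends each extreme point either to itself or to a matrix with entries $\pm1/2$, so it has norm one. The value listed in [8, Table 1] is $3/2$.

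### 2.2 Linear schemes

A set is said to have *size* $N$ if it is an affine image of a polyhedron described by $N$ inequalities, with any number of variables and equations. Affine images and affine sections of such a set also have size $N$.

A *linear scheme* of size $N$ is a set $\Sigma$ of size $N$ whose elements are pairs $(d,\mathcal P)$, with $d\in\mathbb R$ and $\mathcal P:\mathbb V\to\mathbb V$ linear, such that

$$
(d,\mathcal P)\in\Sigma\quad\Longrightarrow\quad|||\mathcal P|||\le d .
$$

It associates with every subspace $\mathbb U$ the linear program

$$
\underset{d,\mathcal P}{\text{minimize}}\ d\qquad\text{subject to}\qquad \mathcal P\text{ is a projection onto }\mathbb U\qquad\text{and to}\qquad(d,\mathcal P)\in\Sigma .
$$

Its value $\lambda_\Sigma(\mathbb U)$ is at least $\lambda(\mathbb U)$ and is attained when finite. The *accuracy* of the scheme is

$$
\rho(\Sigma):=\sup_{\mathbb U}\frac{\lambda_\Sigma(\mathbb U)}{\lambda(\mathbb U)}\ge1 .
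$$

The program of [8] is a linear scheme of size $O(k^4)$. Note that accuracy only involves optimal values, so $\Sigma$ is not required to contain all operators of small norm.

### 2.3 Encoding an operator into a subspace

Fix positive integers $n,m,p$ with $n+p\le k$ and $mp\le k$. Let $\mathbb X$ be the space of $n\times m$ matrices with the maximum row sum norm. For $i\in[\![1:p]\!]$, define two maps:

- $\mathcal S_i:\mathbb V\to\mathbb X$ extracts the block in rows $1,\dots,n$ and columns $(i-1)m+1,\dots,im$;
- $\mathcal R_i:\mathbb V\to\ell_1^k$ extracts row $n+i$.

Their transposes insert a block or a row into the zero matrix. For $\mathcal A:\mathbb X\to\ell_1^k$ and $\mathcal P:\mathbb V\to\mathbb V$, set

$$
\mathbb U_{\mathcal A}:=\{\mathbf M\in\mathbb V:\mathcal R_i\mathbf M=\mathcal A\mathcal S_i\mathbf M\text{ for all }i\in[\![1:p]\!]\},\qquad
\Theta(\mathcal P):=\frac1p\sum_{i=1}^p\mathcal R_i\mathcal P\mathcal S_i^\top .
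$$

The linear map $\Theta$ does not depend on $\mathcal A$. Formulas (1) and (2), without the maximum over $i$, give $|||\mathcal A|||$ and define $|||\mathcal A|||_{\rm reg}$. The next fact says that every projection of moderate norm onto $\mathbb U_{\mathcal A}$ contains an approximate copy of $\mathcal A$.

**Proposition 1.** *The following hold.*

*(i) $|||\Theta(\mathcal P)|||\le|||\mathcal P|||$ and $|||\Theta(\mathcal P)|||_{\rm reg}\le|||\mathcal P|||_{\rm reg}$ for every $\mathcal P$.*

*(ii) If $|||\mathcal A|||\le1$, then $\lambda(\mathbb U_{\mathcal A})=1$.*

*(iii) If $\mathcal P$ is a projection onto $\mathbb U_{\mathcal A}$, then $\Theta(\mathcal P)=\mathcal A-\mathcal A\mathcal C\mathcal A$ for some $\mathcal C:\ell_1^k\to\mathbb X$ with $|||\mathcal C|||\le|||\mathcal P|||/p$.*

*Proof.* Each operator $\mathcal R_i\mathcal P\mathcal S_i^\top$ retains only some of the vectors $\mathbf a^{n+i}_{h,\ell}$, which gives (i). For (ii), replace row $n+i$ of $\mathbf M$ by $\mathcal A\mathcal S_i\mathbf M$ for each $i$ and keep the other rows. This is a projection onto $\mathbb U_{\mathcal A}$ of norm one.

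For (iii), note that $\mathcal S_i^\top+\mathcal R_i^\top\mathcal A$ takes values in $\mathbb U_{\mathcal A}$. Hence

$$
\mathcal P\mathcal S_i^\top=\mathcal S_i^\top+\mathcal R_i^\top\mathcal A-\mathcal P\mathcal R_i^\top\mathcal A .
$$

Apply $\mathcal R_i$, use $\mathcal R_i\mathcal P=\mathcal A\mathcal S_i\mathcal P$, and average over $i$. This yields the identity with $\mathcal C=p^{-1}\sum_i\mathcal S_i\mathcal P\mathcal R_i^\top$.

Now take independent random signs $\sigma_1,\dots,\sigma_p$. The map $\sum_i\sigma_i\mathcal R_i^\top$ is a contraction because it fills distinct rows. The map $\sum_i\sigma_i\mathcal S_i$ is a contraction because the blocks occupy disjoint columns. The bound on $\mathcal C$ then follows from

$$
p\,\mathcal C=\mathbb E\Big[\Big(\sum_i\sigma_i\mathcal S_i\Big)\mathcal P\Big(\sum_i\sigma_i\mathcal R_i^\top\Big)\Big].\qquad\square
$$

## 3 The accuracy of the existing program

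For a square matrix $A$, write $\|A\|_{\infty\to1}=\max\{\mathbf u^\top A\mathbf v:\mathbf u,\mathbf v\text{ sign vectors}\}$, and let

$$
\kappa_k:=\max\Big\{\sum_{i,j}|A_{i,j}|:A\in\mathbb R^{k\times k},\ \|A\|_{\infty\to1}\le1\Big\}.
$$

It is classical that $\sqrt{k/2}\le\kappa_k\le\sqrt{2k}$. The lower bound comes from a Hadamard matrix of order $r\in(k/2,k]$, whose $\infty\to1$ norm is at most $r^{3/2}$. The upper bound comes from applying to each row the Khintchine inequality $\mathbb E|\langle\mathbf v,\boldsymbol\varepsilon\rangle|\ge\|\mathbf v\|_2/\sqrt2$ of [16].

**Theorem 2.** *Every subspace satisfies $\lambda(\mathbb U)\le\lambda_{\rm reg}(\mathbb U)\le\kappa_k\lambda(\mathbb U)$. Moreover, there is a subspace with*

$$
\lambda(\mathbb U)=1\qquad\text{and}\qquad\lambda_{\rm reg}(\mathbb U)\ge(1-Ck^{-1/4})\,\kappa_k .
$$

*Proof.* Choose $i$ and $\ell_1,\dots,\ell_k$ attaining the maxima in (2). By (1), the matrix with columns $\mathbf a^i_{h,\ell_h}$ has $\infty\to1$ norm at most $|||\mathcal P|||$. Thus $|||\mathcal P|||\le|||\mathcal P|||_{\rm reg}\le\kappa_k|||\mathcal P|||$, which proves the first part.

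For the second part, we may assume $k$ large. Take $m=1$, $p=\lceil k^{3/4}\rceil$, and $n=k-p$. In a matrix attaining $\kappa_k$, keep the $n$ columns of largest $\ell_1$-norm. They form an operator $\mathcal A:\ell_\infty^n\to\ell_1^k$ with $|||\mathcal A|||\le1$ and $|||\mathcal A|||_{\rm reg}\ge(n/k)\kappa_k$. By Proposition 1, $\lambda(\mathbb U_{\mathcal A})=1$.

A projection $\mathcal P$ attaining $\lambda_{\rm reg}(\mathbb U_{\mathcal A})$ has norm at most $\kappa_k\le\sqrt{2k}$, so $|||\mathcal A\mathcal C|||\le\sqrt{2k}/p$. Looking at $\Theta(\mathcal P)=(\mathcal I-\mathcal A\mathcal C)\mathcal A$ column by column, we obtain

$$
|||\mathcal P|||_{\rm reg}\ge|||\Theta(\mathcal P)|||_{\rm reg}\ge\Big(1-\frac{\sqrt{2k}}p\Big)\Big(1-\frac pk\Big)\kappa_k.\qquad\square
$$

## 4 The accuracy of arbitrary linear schemes

We now come to the main result.

**Theorem 3.** *(a) Every linear scheme of size $N\ge2$ on $\mathcal M^{k\times k}_{\infty\to\infty}$ satisfies*

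$$
\rho(\Sigma)\ge c\sqrt{\frac k{\ln N}} .
$$

*(b) For each $t\in[\![1:k]\!]$, there is an explicit linear scheme of size $O(2^tk^5)$ and accuracy at most $\sqrt{3\lceil k/t\rceil}$. There is also an exact scheme of size $O(2^kk^3)$.*

Taking $t$ of order $\ln N$ in (b), we see that the best accuracy at size $N$ is of order $\sqrt{k/\ln N}$ whenever $k$ is large and $k^6\le N\le2^k$. In particular, the least size of an exact scheme, or of a scheme with any fixed accuracy, is $2^{\Theta(k)}$.

### 4.1 The upper bound

We use the familiar device of testing the $\ell_1$-norm on few sign vectors, compare [11].

*Proof of Theorem 3(b).* Suppose that $E\subseteq\{\pm1\}^k$ satisfies $\|\mathbf v\|_1\le\gamma\max_{\boldsymbol\varepsilon\in E}|\langle\mathbf v,\boldsymbol\varepsilon\rangle|$ for all $\mathbf v\in\mathbb R^k$. With slack variables $D_{i,h,\boldsymbol\varepsilon}$, impose

$$
\pm\langle\mathbf a^i_{h,\ell},\boldsymbol\varepsilon\rangle\le D_{i,h,\boldsymbol\varepsilon},\qquad\gamma\sum_hD_{i,h,\boldsymbol\varepsilon}\le d,\qquad\text{all }i,h,\ell\in[\![1:k]\!],\ \boldsymbol\varepsilon\in E .
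$$

By (1), these constraints imply $|||\mathcal P|||\le d$, and they can be met with $d=\gamma|||\mathcal P|||$. This is a scheme of size $(2k^3+k)|E|$ and accuracy at most $\gamma$. The choice $E=\{\pm1\}^k$, $\gamma=1$, gives the exact scheme.

Next, take a four-wise independent family of $O(k^2)$ sign vectors [1]. Split $[\![1:k]\!]$ into $t$ blocks $G$ of cardinality at most $\lceil k/t\rceil$. Let $E$ consist of all vectors obtained from the family by changing the signs of whole blocks.

For $\boldsymbol\varepsilon$ uniform in the family, $X_G=\sum_{j\in G}v_j\varepsilon_j$ satisfies $\mathbb EX_G^2=\|\mathbf v_G\|_2^2$ and $\mathbb EX_G^4\le3\|\mathbf v_G\|_2^4$. Hölder's inequality gives $\mathbb E|X_G|\ge\|\mathbf v_G\|_2/\sqrt3$. Consequently

$$
\max_{\boldsymbol\varepsilon\in E}\langle\mathbf v,\boldsymbol\varepsilon\rangle\ge\mathbb E\sum_G|X_G|\ge\frac{\|\mathbf v\|_1}{\sqrt{3\lceil k/t\rceil}}.\qquad\square
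$$

### 4.2 The lower bound

We first isolate a fact about nonnegative functions on the discrete cube. For $f,g:\{\pm1\}^r\to\mathbb R$ and $S\subseteq[\![1:r]\!]$, write $z_S=\prod_{i\in S}z_i$ and $\hat f(S)=\mathbb E_x[f(x)x_S]$, and set

$$
\langle f,g\rangle_z:=\sum_S9^{-|S|}\hat f(S)\hat g(S)\,z_S,\qquad z\in\{\pm1\}^r .
$$

**Lemma 4.** *For each $r\ge0$, there is a finite family of subcubes $Q_\omega\subseteq\{\pm1\}^r$, where $Q_\omega$ fixes the coordinates in a set $S_\omega$, and there are maps $\varphi_\omega,\psi_\omega$ from nonnegative functions to $[0,\infty)$ with the following properties. For all $f,g\ge0$,*

$$
\langle f,g\rangle_z=\sum_\omega\varphi_\omega(f)\,\psi_\omega(g)\,\mathbf 1_{Q_\omega}(z), \tag{3}
$$

$$
\sum_\omega2^{|S_\omega|}\varphi_\omega(f)^2\le\mathbb Ef^2,\qquad\sum_\omega2^{|S_\omega|}\psi_\omega(g)^2\le\mathbb Eg^2 . \tag{4}
$$

*Proof.* We argue by induction, the case $r=0$ being trivial. Write $f=f_0+x_rf_1$ and $g=g_0+x_rg_1$, so that $|f_1|\le f_0$ and $|g_1|\le g_0$. With $z'=(z_1,\dots,z_{r-1})$, we have

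$$
\begin{aligned}
\langle f,g\rangle_z&=\langle f_0,g_0\rangle_{z'}+\frac{z_r}9\langle f_1,g_1\rangle_{z'}\\
&=\frac12\sum_{\sigma=\pm1}\Big\langle f_0+\frac\sigma3|f_1|,\ g_0-\frac\sigma3|g_1|\Big\rangle_{z'}+\frac29\sum_{\sigma,\tau=\pm1}\mathbf 1_{\{z_r=\sigma\tau\}}\big\langle(\sigma f_1)_+,(\tau g_1)_+\big\rangle_{z'} .
\end{aligned}
$$

Indeed, the first term of the last line equals $\langle f_0,g_0\rangle_{z'}-\frac19\langle|f_1|,|g_1|\rangle_{z'}$. Since $2\cdot\mathbf 1_{\{z_r=\sigma\tau\}}=1+z_r\sigma\tau$, the second equals $\frac19\langle|f_1|,|g_1|\rangle_{z'}+\frac{z_r}9\langle f_1,g_1\rangle_{z'}$.

Apply the induction hypothesis to the six pairs of nonnegative functions

$$
\Big(\frac{f_0+\sigma|f_1|/3}{\sqrt2},\ \frac{g_0-\sigma|g_1|/3}{\sqrt2}\Big)\qquad\text{and}\qquad\Big(\frac{\sqrt2}3(\sigma f_1)_+,\ \frac{\sqrt2}3(\tau g_1)_+\Big).
$$

The coordinate $z_r$ is left free for the first two pairs and is fixed to $\sigma\tau$ for the other four. In each pair, the first function depends only on $f$ and the second only on $g$, so we obtain (3).

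The first sum in (4) is at most

$$
\mathbb Ef_0^2+\frac19\mathbb Ef_1^2+2\cdot2\cdot\frac29\,\mathbb Ef_1^2=\mathbb Ef^2 .
$$

Here one factor $2$ accounts for the newly fixed coordinate, and the other for the two values of $\tau$. The second sum is bounded in the same way. $\square$

Let $B_n$ be the unit ball of $\mathbb R^{n\times n}$ for the norm $\|\cdot\|_{\infty\to1}$.

**Proposition 5.** *If $n\ge2$ and a set $K$ of size $N$ satisfies $B_n\subseteq K\subseteq RB_n$, then*

$$
R\ge\frac1{810\pi}\sqrt{\frac n\Delta},\qquad\text{where }\Delta:=\log_2\big(8(N+1)^2\big).
$$

*Proof.* For $y=(y',y'')\in\{\pm1\}^n\times\{\pm1\}^n$, write $A[y]=(y')^\top Ay''$. The $2n$ coordinates of $y$ are thus identified with the rows and columns of $A$.

*Step 1: factorization.* This is the argument of [18]. For each $y$, the inequality $R-A[y]\ge0$ holds on $K$. By Farkas' lemma, on the polyhedron that projects onto $K$, its left side is a nonnegative combination of the constant $1$ and of the $N$ slacks. Hence there are at most $N+1$ functions $g_j\ge0$ such that every $A\in B_n$ satisfies

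$$
R-A[y]=\sum_jc_j(A)\,g_j(y)\qquad\text{for all }y,\text{ with }c_j(A)\ge0 . \tag{5}
$$

Discard the zero functions and normalize so that $\max g_j=1$. Then $c_j(A)\le R+1\le2R$.

*Step 2: choice of a sign matrix.* Let $H\in\{\pm1\}^{n\times n}$ be uniformly random, and put $\theta=1/(5\sqrt\Delta)$. A set $S$ of coordinates determines a submatrix $H_S$. Call $S$ *good* if $\theta\|H_S\|_{2\to2}\le1$, and *bad* otherwise. Subsets of good sets are good.

The spectral norm of $H_S$ is at most twice the maximum of $\mathbf u^\top H_S\mathbf v$ over $1/4$-nets of the two unit spheres. These nets can be chosen to provide at most $9^{|S|}$ pairs [17, Section 4.4]. For $|S|\le\Delta$, Hoeffding's inequality therefore gives

$$
\Pr(S\text{ is bad})\le9^\Delta e^{-25\Delta/8}\le2^{-\Delta}.
$$

It follows that $\Pr(S\text{ is bad})\le2^{|S|-\Delta}$ for every $S$.

Apply Lemma 4 with $r=2n$. The numbers $\psi_\omega(g_j)$ do not depend on $H$, so (4) yields

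$$
\mathbb E\sum_j\sum_{\omega:\,S_\omega\text{ bad}}\psi_\omega(g_j)^2\le2^{-\Delta}(N+1)=\frac1{8(N+1)} .
$$

Hoeffding's inequality also gives $\Pr(\|H\|_{\infty\to1}>2n^{3/2})\le4^ne^{-2n}<1/2$. By Markov's inequality, we can fix $H$ such that

$$
\|H\|_{\infty\to1}\le2n^{3/2}\qquad\text{and}\qquad\sum_j\sum_{\omega:\,S_\omega\text{ bad}}\psi_\omega(g_j)^2\le\frac1{4(N+1)} . \tag{6}
$$

*Step 3: decomposition into subcubes.* For $x=(x',x'')\in\{\pm1\}^{2n}$, the matrix

$$
A_x:=\frac{\operatorname{diag}(x')\,H\operatorname{diag}(x'')}{\|H\|_{\infty\to1}}
$$

belongs to $B_n$. With $f_j(x):=c_j(A_x)\in[0,2R]$ and with $xy$ denoting the entrywise product, (5) becomes

$$
R-\frac{H[xy]}{\|H\|_{\infty\to1}}=\sum_jf_j(x)g_j(y).
$$

Multiply by $9^{-|S|}x_Sy_Sz_S$, average over $x$ and $y$, and sum over $S$. Since $H[\cdot]$ is homogeneous of degree two, (3) gives

$$
R-\frac{H[z]}{81\|H\|_{\infty\to1}}=\sum_j\sum_\omega\varphi_\omega(f_j)\,\psi_\omega(g_j)\,\mathbf 1_{Q_\omega}(z). \tag{7}
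$$

*Step 4: a separating functional.* We use locally defined Gaussian signs, in the manner of [6]. For a good set $S$, let $(\xi_i)_{i\in S}$ be a centered Gaussian vector with covariance

$$
\begin{bmatrix}I&\theta H_S\\ \theta H_S^\top&I\end{bmatrix}\succcurlyeq0 .
$$

Define a linear functional $L$ on functions of $z$ by $L(z_S)=\mathbb E\prod_{i\in S}\operatorname{sgn}\xi_i$ if $S$ is good, and by $L(z_S)=0$ if $S$ is bad.

These Gaussian laws are compatible with restriction to subsets. On functions that depend only on a given good set of coordinates, $L$ is therefore a true expectation. In particular, $L(1)=1$, and $L(\mathbf 1_{Q_\omega})\ge0$ whenever $S_\omega$ is good. In every case $|L(\mathbf 1_{Q_\omega})|\le1$, because $\mathbf 1_{Q_\omega}$ is an average of signed monomials.

By the Cauchy–Schwarz inequality, (4), and (6), the value of $L$ on the right side of (7) is at least

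$$
-\Big(\sum_j\mathbb Ef_j^2\Big)^{1/2}\Big(\frac1{4(N+1)}\Big)^{1/2}\ge-R .
$$

On the other hand, all sets of two coordinates are good, since $\theta\le1$. Hence

$$
L(H[z])=\sum_{i,j}H_{i,j}\,\frac2\pi\arcsin(\theta H_{i,j})\ge\frac2\pi\theta n^2 .
$$

The value of $L$ on the left side of (7) is thus at most $R-\theta\sqrt n/(81\pi)$. We conclude that $2R\ge\theta\sqrt n/(81\pi)$, as required. $\square$

It remains to return from operator norms to projection constants.

*Proof of Theorem 3(a).* Write $\rho=\rho(\Sigma)$. After decreasing $c$ if necessary, we may assume that $k\ge4$ and $\rho\le k/4$. In Section 2.3, take $m=1$, $n=\lfloor k/2\rfloor$, and $p=k-n$. Let $B$ be the unit ball of the space of operators from $\ell_\infty^n$ to $\ell_1^k$, and let

$$
K:=\{\Theta(\mathcal P):(d,\mathcal P)\in\Sigma\text{ for some }d\le\rho\}.
$$

This polyhedron has size $N+1$, and $K\subseteq\rho B$ by Proposition 1(i).

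Let $\mathcal A\in B$. Since $\lambda(\mathbb U_{\mathcal A})=1$, there is a pair $(d,\mathcal P)\in\Sigma$ in which $d\le\rho$ and $\mathcal P$ is a projection onto $\mathbb U_{\mathcal A}$. By Proposition 1(iii),

$$
|||\mathcal A-\Theta(\mathcal P)|||\le\rho/p\le1/2 .
$$

Thus $B\subseteq K+\frac12B$, and comparing support functions gives $\frac12B\subseteq K$.

Finally, intersect $2K$ with the operators taking values in the first $n$ coordinates. The resulting set has size $N+1$ and lies between $B_n$ and $2\rho B_n$. Proposition 5 finishes the proof. $\square$

## 5 Arbitrary algorithms

Theorem 3 is unconditional, but it concerns linear schemes only. For general algorithms, the following holds.

**Theorem 6.** *Fix $\Lambda>1$. Given $k$ and a rational basis of a subspace $\mathbb U\subseteq\mathcal M^{k\times k}_{\infty\to\infty}$, it is NP-hard to distinguish the case $\lambda(\mathbb U)=1$ from the case $\lambda(\mathbb U)>\Lambda$.*

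We rely on the hardness of Label Cover [2, 15]. An instance is a bipartite graph with a map $\pi_e:[\![1:m]\!]\to[\![1:r]\!]$ on each edge. A labeling gives each left vertex $h$ a label $\ell_h\in[\![1:m]\!]$ and each right vertex $v$ a label $j_v\in[\![1:r]\!]$. It satisfies the edge $e=(h,v)$ if $\pi_e(\ell_h)=j_v$. For every $\delta>0$, there are $m,r$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies more than a fraction $\delta$ of the edges. The decoding step below is the standard one, see [10].

*Proof.* Choose an integer $\gamma>2\Lambda$ and put $\delta=\gamma^{-2}$. Consider an instance with $n$ left vertices, $n'$ right vertices, and $T$ edges. After adding unused labels, we may assume that $r$ is a power of two. Let $\boldsymbol\chi_1,\dots,\boldsymbol\chi_r$ be the rows of a Hadamard matrix.

Set $p=\gamma^2$ and $k=\max\{n+p,mp,n'r\}$. Define $\mathcal A:\mathbb X\to\ell_1^{n'r}\subseteq\ell_1^k$ by

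$$
\mathcal A(\mathbf E_{h,\ell})=\frac\gamma{rT}\sum_{e=(h,v)}\mathbf e_v\otimes\boldsymbol\chi_{\pi_e(\ell)},
$$

where the sum runs over the edges at $h$. A rational basis of $\mathbb U_{\mathcal A}$ can be computed in polynomial time. The triangle inequality gives $|||\mathcal A|||\le\gamma$.

If some labeling satisfies all edges, testing $\mathcal A$ on $\sum_h\mathbf E_{h,\ell_h}$ shows that $|||\mathcal A|||=\gamma$. By Proposition 1, every projection $\mathcal P$ onto $\mathbb U_{\mathcal A}$ then obeys $|||\mathcal P|||\ge\gamma-\gamma^2|||\mathcal P|||/p$. Hence $\lambda(\mathbb U_{\mathcal A})\ge\gamma/2>\Lambda$.

In the opposite case, fix labels $\ell_h$ and a sign vector $\boldsymbol\varepsilon=(\boldsymbol\varepsilon_v)_v$. Put $w_v(j)=\langle\boldsymbol\varepsilon_v,\boldsymbol\chi_j\rangle/r$, so that $\sum_jw_v(j)^2=1$. Label each $v$ by $j$ with probability $w_v(j)^2$. The expected fraction of satisfied edges is $T^{-1}\sum_ew_v(\pi_e(\ell_h))^2$, which must be at most $\delta$. By the Cauchy–Schwarz inequality,

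$$
\sum_h|\langle\mathcal A(\mathbf E_{h,\ell_h}),\boldsymbol\varepsilon\rangle|\le\frac\gamma T\sum_{e=(h,v)}|w_v(\pi_e(\ell_h))|\le\gamma\sqrt\delta=1 .
$$

Thus $|||\mathcal A|||\le1$, and $\lambda(\mathbb U_{\mathcal A})=1$. $\square$

We leave open whether semidefinite programs of polynomial size can achieve an accuracy $k^{1/2-c}$.

## 6 Minimal projections onto hyperplanes

In contrast with the general case, hyperplanes can be treated exactly. Consider

$$
\{\mathbf B\}^\perp=\{\mathbf M:\langle\mathbf B,\mathbf M\rangle_F=0\},\qquad\mathbf B\ne\mathbf 0 .
$$

Entrywise changes of sign are isometries of $\mathbb V$. We may therefore assume that $B_{i,j}\ge0$ and that the row maxima $\beta_i=\max_jB_{i,j}$ sum to one. With the convention $1/0=\infty$, set

$$
q_{i,j}:=\frac1{1-\beta_i+B_{i,j}}\in[1,\infty],\qquad
F_i(s):=\beta_is-\frac12\sum_j(\beta_i-B_{i,j})(s-q_{i,j})_+ ,
$$

$$
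J_i:=\Big\{s\ge0:\ \sum_j(s-q_{i,j})_+\le2s\ \text{ and }\ (1-\beta_i-B_{i,j})s\le1\text{ for all }j\Big\}.
$$

Each $F_i$ is concave and piecewise linear, with $F_i(1)=\beta_i$. Each $J_i$ is a closed interval containing $[0,1]$.

**Theorem 7.** *With this normalization, $\lambda(\{\mathbf B\}^\perp)=1+1/\alpha$, where*

$$
\alpha=\sup\Big\{a>0:\ a\le\sum_{i=1}^k\max\{F_i(s):s\in J_i,\ s\le1+2a\}\Big\}\in[1,\infty]. \tag{8}
$$

*If $\beta_i\le2/3$ for all $i$, this reduces to $\alpha=\sum_i\sup_{J_i}F_i$.*

*Proof.* Fix $a>0$. Every projection onto $\{\mathbf B\}^\perp$ has the form

$$
\mathcal P(\mathbf M)=\mathbf M-a^{-1}\langle\mathbf B,\mathbf M\rangle_F\,\mathbf Z,\qquad\langle\mathbf B,\mathbf Z\rangle_F=a .
$$

When $\|\mathbf M\|\le1$ and the $i$th row of $\mathbf M$ is $\mathbf e_j$, the number $\langle\mathbf B,\mathbf M\rangle_F$ ranges over the interval with endpoints $u^\pm_j=B_{i,j}\pm(1-\beta_i)$.

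Let $\mathbf z$ be the $i$th row of $\mathbf Z$, and let $s=\|\mathbf z\|_1$. By convexity and symmetry, $|||\mathcal P|||\le1+1/a$ holds exactly when, for all $i,j$ and for $u=u_j^\pm$,

$$
|a-uz_j|+|u|(s-|z_j|)\le a+1 . \tag{9}
$$

For $\mathbf z\ge\mathbf 0$, these conditions are equivalent to

$$
u_j^+(s-2z_j)\le1,\qquad-u_j^-s\le1,\qquad s\le1+2a\qquad\text{for all }j. \tag{10}
$$

Indeed, $u=u_j^+$ gives the first and third conditions, because $\max_ju_j^+=1$. A negative $u_j^-$ gives the second. A nonnegative $u_j^-$ gives nothing new, because it lies between $0$ and $u_j^+$.

For general $\mathbf z$, (9) still implies (10) with $|\mathbf z|$ in place of $\mathbf z$. The reasoning is unchanged for indices with $z_j\ge0$. If $z_j<0$, then (9) gives $u_j^+s\le1$. This implies the first two conditions at $j$, and also the third if $u_j^+=1$.

Moreover, (10) is preserved when $\mathbf Z$ is scaled down. Hence $\lambda(\{\mathbf B\}^\perp)\le1+1/a$ if and only if some $\mathbf Z\ge\mathbf 0$ satisfies (10) in every row and has $\langle\mathbf B,\mathbf Z\rangle_F\ge a$.

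For $\mathbf z\ge\mathbf 0$, the first condition in (10) reads $z_j\ge(s-q_{i,j})_+/2$. A row with sum $s$ can therefore meet the first two conditions exactly when $s\in J_i$. The largest possible value of $\sum_jB_{i,j}z_j$ is then $F_i(s)$, obtained by placing the surplus at an index where $B_{i,j}=\beta_i$. This proves (8). The value $a=1$ is admissible, so $\alpha\ge1$.

Now assume that all $\beta_i\le2/3$. Choose any $s_i\in J_i$ with $F_i(s_i)\ge\beta_i$, and put $a=\sum_iF_i(s_i)$. It suffices to show that $s_i\le1+2a$.

Let $b_i=\min_jB_{i,j}$. In the optimal row described above, $z_j\ge(s_i-1)/2$ at an index where $B_{i,j}=\beta_i$. Hence

$$
2F_i(s_i)\ge2b_is_i+(\beta_i-b_i)(s_i-1)\ge(\beta_i+b_i)s_i-\beta_i\ge s_i-1-\beta_i ,
$$

where the last step uses $s_i\in J_i$. Since $\beta_i\le2(1-\beta_i)\le2\sum_{h\ne i}F_h(s_h)$, we obtain $s_i\le1+2a$. $\square$

For the hyperplanes considered in [8], the formula becomes particularly simple.

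**Corollary 8.** *Let $k\ge3$, and let $\mathbf B\in\{0,1\}^{k\times k}$ have $\nu\ge2$ nonzero rows, containing $w_1,\dots,w_\nu$ ones. Then*

$$
\lambda(\{\mathbf B\}^\perp)=1+\frac\nu{s_1+\dots+s_\nu},\qquad
s_i=\begin{cases}\dfrac k{k-2}&\text{if }w_i=k,\\[2ex]\min\Big\{\dfrac\nu{\nu-1},\dfrac{w_i}{(w_i-2)_+}\Big\}&\text{if }w_i<k.\end{cases}
$$

*Proof.* After normalization, each nonzero row has $\beta_i=1/\nu\le1/2$. In such a row, $q_{i,j}=1$ at the ones and $q_{i,j}=\nu/(\nu-1)$ at the zeros. Using $\nu\le k$, we find that $J_i=[0,s_i]$ and that $F_i(s)=s/\nu$ on $J_i$. The zero rows contribute nothing, and Theorem 7 applies. $\square$

Table 1 lists some consequences. There, $\mathbf R_i$ and $\mathbf C_j$ are the matrices with ones in row $i$ and in column $j$, respectively, and zeros elsewhere. The last line is the example that [8] left undetermined.

**Table 1:** Projection constants of hyperplanes $\{\mathbf B\}^\perp$ in $\mathcal M^{k\times k}_{\infty\to\infty}$, $k\ge3$.

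| $\mathbf B$ | Value reported in [8] | True value |
|---|---|---|
| Identity | $2-\frac1k$ | $2-\frac1k$ |
| $\mathbf R_1+\dots+\mathbf R_\ell$, $2\le\ell\le k$ | $2-\frac2{\ell k}$ | $2-\frac2k$ |
| $\mathbf C_1+\dots+\mathbf C_\ell$, $3\le\ell<k$ | $2-\frac2{\ell k}$ | $2-\frac1k$ |
| Ones in the first row and first column | undetermined | $2-\frac1{k-1}$ |

## References

[1] N. Alon, L. Babai, and A. Itai. *A fast and simple randomized parallel algorithm for the maximal independent set problem.* Journal of Algorithms, 7, 567–583, 1986.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. *Proof verification and the hardness of approximation problems.* Journal of the ACM, 45, 501–555, 1998.

[3] J. Blatter and E. W. Cheney. *Minimal projections on hyperplanes in sequence spaces.* Annali di Matematica Pura ed Applicata, 101, 215–227, 1974.

[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. *Approximation limits of linear programs (beyond hierarchies).* arXiv:1204.0957, 2012.

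[5] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. *Approximate constraint satisfaction requires large LP relaxations.* Journal of the ACM, 63, 2016.

[6] M. Charikar, K. Makarychev, and Y. Makarychev. *Integrality gaps for Sherali–Adams relaxations.* In: Proceedings of STOC, 2009.

[7] H. Fawzi. *On polyhedral approximations of the positive semidefinite cone.* arXiv:1811.09649, 2018.

[8] S. Foucart. *Computation of minimal projections and extensions.* Numerical Functional Analysis and Optimization, 37, 2016. Section and table numbers refer to the preprint.

[9] S. Foucart and J. B. Lasserre. *Determining projection constants of univariate polynomial spaces.* arXiv:1801.04205, 2018.

[10] J. Håstad. *Some optimal inapproximability results.* Journal of the ACM, 48, 798–859, 2001.

[11] S. Khot and A. Naor. *Linear equations modulo 2 and the $L_1$ diameter of convex bodies.* SIAM Journal on Computing, 38, 1448–1463, 2008.

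[12] P. K. Kothari and A. D. Lin. *Exponential lower bounds on semidefinite programming relaxations for CSPs.* arXiv:2612.02300, 2026.

[13] P. K. Kothari, R. Meka, and P. Raghavendra. *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs.* In: Proceedings of STOC, 590–603, 2017.

[14] A. E. Litvak, M. Rudelson, and N. Tomczak-Jaegermann. *On approximation by projections of polytopes with few facets.* Israel Journal of Mathematics, 203, 141–160, 2014.

[15] R. Raz. *A parallel repetition theorem.* SIAM Journal on Computing, 27, 763–803, 1998.

[16] S. J. Szarek. *On the best constants in the Khinchin inequality.* Studia Mathematica, 58, 197–208, 1976.

[17] R. Vershynin. *High-dimensional probability.* Cambridge University Press, 2018.

[18] M. Yannakakis. *Expressing combinatorial optimization problems by linear programs.* Journal of Computer and System Sciences, 43, 441–466, 1991.

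[19] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.
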